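# A Sharp Spectral Threshold for the Variational Estimator of the Poisson Lognormal Model with Sparse Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson lognormal (PLN) model for multivariate counts is usually fitted by maximizing a Gaussian mean-field lower bound on the likelihood. The estimator approaches the maximizers of an intractable population criterion. Batardière, Chiquet and Mariadassou (2024) left open whether this maximizer is unique and equal to the true parameter. We describe the maximizers when counts are sparse.

We consider the intercept-only model with mean counts of order $\lambda\to0$. The latent covariance is the sum of a well-conditioned part and finitely many factors with small loadings and strength $O(\log(1/\lambda))$, where strength is the signal-to-noise ratio in one observation. The dimension may be arbitrarily large if the first part is diagonal, and any $o(\lambda^{-4})$ otherwise.

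Over a compact set of unstructured covariance matrices that contains the truth, every global maximizer is asymptotically a hard thresholding of the true covariance. The threshold is $\log(1/\lambda)+\log\log(1/\lambda)$, up to a window of bounded width. Stronger factors are recovered. Weaker factors and all remaining dependence are erased, however large the sample. The transition is discontinuous: with one factor, there is a critical strength at which the criterion has two global maximizers, one with the factor and one without.

## 1 Introduction

Ecological surveys, microbiome studies and single-cell RNA sequencing (scRNA-seq) all produce wide tables of counts. The PLN model of Aitchison and Ho (1989) describes their dependence through the covariance of a latent Gaussian vector. Its likelihood is a high-dimensional integral, so standard software maximizes a variational lower bound instead (Chiquet et al., 2021).

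Batardière et al. (2024) treat this procedure as M-estimation. They derive sandwich confidence intervals for a maximizer $\bar\theta$ of the expected lower bound. These intervals concern the true parameter $\theta^\star$ only if $\bar\theta=\theta^\star$. The authors remark that both this equality and the uniqueness of $\bar\theta$ are hard to decide, and they read their simulations as supporting the equality. Those simulations use large counts, whereas single-cell tables consist mostly of zeros.

We study the sparse case, without covariates or offsets. Let the mean counts $\lambda_j$ be of order $\lambda\to0$, and let the latent covariance be $\Sigma^\star=\Sigma_0+FF^\top$. Here $\Sigma_0$ is well conditioned and $F$ has a bounded number of columns with small entries. A single factor has *strength* $s=\sum_j\lambda_jF_j^2$. Put

$$t_\lambda=\log(1/\lambda)+\log\log(1/\lambda).$$

We assume that the strengths are $O(t_\lambda)$ and that the off-diagonal part of $\Sigma_0$ has Frobenius norm $o(\lambda^{-2})$. We maximize over a compact set of unstructured covariance matrices, given in Section 2. The results are as follows.

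1. **Hard thresholding (Theorem 1).** If $|s-t_\lambda|\to\infty$ for every factor, then asymptotically
$$\bar\Sigma=\text{a diagonal matrix}+\text{the part of }FF^\top\text{ with strength above }t_\lambda .$$
The retained factors are recovered with vanishing relative error. Nothing remains of the other factors or of the correlations in $\Sigma_0$.
2. **Non-uniqueness (Theorem 2).** With one factor, there is a strength $s_c=t_\lambda+O(1)$ at which two global maximizers coexist. One has bounded covariance. The other has an eigenvalue of order $\lambda^{-1}\log(1/\lambda)$. A local maximum without factors persists for all strengths $o(1/\lambda)$ (Proposition 6).
3. **The remaining parameters (Theorem 3).** If the dimension $p$ satisfies $p\lambda^2\gg\log(1/\lambda)$, we identify the diagonal part and the intercepts for all but a vanishing fraction of the variables. Both are biased.

Both questions about $\bar\theta$ therefore have negative answers. Since $\bar\theta$ is the limit for infinite sample size, collecting more cells does not bring back a factor that lies below the threshold. The loss is caused by the approximation, because the first two moments of the counts already determine $\Sigma^\star$.

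The threshold comes from a simple balance. A factor of strength $s$ raises twice the expected log-likelihood by about $s$. A product distribution cannot represent the posterior uncertainty about a factor shared by many variables, and this costs the lower bound about $\log(1/\lambda)$ in the same units.

Turning this balance into a proof meets two obstacles. The criterion is not concave in $\Sigma$. Also, even for diagonal $\Sigma$, its distance to the log-likelihood grows linearly with $p$ and can dwarf both sides of the balance. We therefore compare each parameter with the diagonal variational fit that has the same conditional variances. A dual vector built from the latent variables evaluates the difference, at a maximizer, up to $o(1)$ uniformly in $p$.

**Related works.** Westling and McCormick (2019) developed the M-estimation framework and exhibited an inconsistent variational estimator in a gamma mixture. Hall et al. (2011) proved consistency in a Poisson mixed model with growing cluster size. For the PLN model, Stoehr and Robin (2024) and Xiao et al. (2021) obtain consistent estimators from composite likelihood and from moments. The latter authors also observe in simulations that the variational network estimator of Chiquet et al. (2018) deteriorates when zeros are frequent. None of these works locates $\bar\theta$ in the PLN model.

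Turner and Sahani (2011) pointed out that variational EM is drawn toward parameters at which its bound is tight. Margossian and Saul (2023) analyzed the mean-field gap for Gaussian targets. The closest precedent for Theorem 1 is the work of Nakajima et al. (2013), who showed that variational Bayes for Gaussian matrix factorization thresholds singular values. Their model has an explicit low-rank parametrization, and their threshold is at the scale of the sampling noise. Here the covariance is unstructured, the observations are not Gaussian, and the threshold survives at infinite sample size.

Ghorbani et al. (2019) found a different instability, in topic models, where mean-field inference reports structure that the data do not support. Balke et al. (2026) correct variational bias by inverting the map $\theta^\star\mapsto\bar\theta$. Theorem 2 shows that this map need not be single-valued.

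Section 2 sets out the model and the criterion. Section 3 compares the criterion with a diagonal fit, and Section 4 proves the three theorems. The longer computations are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a square matrix $A$, $\operatorname{off}(A)$ is $A$ with its diagonal set to zero, and $A^+$ is its pseudo-inverse. The Loewner order is $\preceq$. Projectors are orthogonal.

We put $\ell=\log(1/\lambda)$. The letters $c,C$ denote positive constants that depend only on the constants $\kappa,K$ below, and $C_u$ may also depend on $u$. A quantity is *negligible* if it is $O(\ell^{-u})$ for every $u>0$. All error terms are uniform over the parameter set.

## 2 Preliminaries

### 2.1 Model

We observe $n$ independent copies of $Y\in\mathbb N^p$, where

$$Z\sim\mathcal N_p(\mu^\star,\Sigma^\star),\qquad Y_j\mid Z\sim\mathcal P(e^{Z_j})\quad\text{independently}.$$

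Let $\lambda_j=\mathbb EY_j=\exp(\mu^\star_j+\Sigma^\star_{jj}/2)$ and $\Lambda=\operatorname{Diag}(\lambda_j)$. The factorial moments are

$$\mathbb E[Y_j(Y_j-1)\cdots(Y_j-u+1)]=\lambda_j^u\,e^{u(u-1)\Sigma^\star_{jj}/2}.\tag{1}$$

**Assumptions.** Fix $\kappa\ge2$. We consider a sequence of models along which $\lambda\to0$, and all inequalities are meant far enough along the sequence. The dimension $p$ may vary with $\lambda$.

- **(H1)** $\lambda/\kappa\le\lambda_j\le\kappa\lambda$ for all $j$.
- **(H2)** $\Sigma^\star=\Sigma_0+FF^\top$. The eigenvalues of $\Sigma_0$ lie in $[1/\kappa,\kappa]$, and $\lambda^2\|\operatorname{off}(\Sigma_0)\|_F\to0$. The matrix $F$ has $q\le\kappa$ columns, and its rows satisfy $|F_j|\le\lambda^{1/\kappa}$.

The *strengths* $s_1\ge\dots\ge s_q$ are the eigenvalues of $S=F^\top\Lambda F$.

- **(H3)** $s_1\le\kappa\ell$.

The Frobenius condition in (H2) holds for every $p$ if $\Sigma_0$ is diagonal. It holds for every admissible $\Sigma_0$ if $p=o(\lambda^{-4})$. A basic example is $\lambda_j=\lambda$, $\Sigma_0=I$ and $F_j=\pm\sqrt{s/(p\lambda)}$, with $s=O(\ell)$ and $p\ge\lambda^{-1-\delta}$ for some fixed $\delta>0$.

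### 2.2 Estimation by Variational Inference

Write $\theta=(\mu,\Omega)$ and $\Sigma=\Omega^{-1}$. The posterior of $Z$ is approximated by $\mathcal N_p(m,\operatorname{Diag}(v))$. Up to a function of $y$ alone, the evidence lower bound is

$$
\begin{aligned}
J(\theta,m,v;y)={}&\sum_j\Big[y_jm_j-e^{m_j+v_j/2}-\tfrac12\Omega_{jj}v_j+\tfrac12\log v_j+\tfrac12\Big]\\
&-\tfrac12(m-\mu)^\top\Omega(m-\mu)+\tfrac12\log\det\Omega .
\end{aligned}
$$

This is the bound of Batardière et al. (2024), with the variational mean shifted by $\mu$. Set

$$L(\theta;y)=\max_{m,v}J(\theta,m,v;y),\qquad M(\theta)=\mathbb E\,L(\theta;Y).$$

The variational parameters are unconstrained. As in that paper, $\Omega$ is restricted to a compact set. Let $d_j=1/\Omega_{jj}$ and $D=\operatorname{Diag}(d_j)$. Fix any $K\ge2\kappa^2$, and let $\Theta$ be the set of $(\mu,\Omega)$ with $\mu\in\mathbb R^p$, $\Omega\succ0$ and

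$$K^{-1}\le d_j\le K,\qquad \Sigma_{jj}\le Kd_j,\qquad K^{-1}D\preceq\Sigma\preceq\lambda^{-1}\ell^K I .\tag{2}$$

Under (H1)–(H3), $\Theta$ contains $\theta^\star$. It imposes no rank or sparsity condition. The variational estimator $\widehat\theta^{\rm ve}$ maximizes the sample mean of $L(\theta;\cdot)$ over $\Theta$.

Write

$$A=\Sigma-D,\qquad W=D^{1/2}\Omega D^{1/2}-I,$$

so that $W$ has zero diagonal. For $a>0$ define

$$g_j^*(a)=a\log a-a-\tfrac12\log(1+d_ja),$$

and let $g_j$ be its convex conjugate. Differentiation gives

$$1/a\le(g_j^*)''(a)\le1/a+d_j^2/2,\qquad\text{hence}\qquad 0<g_j''\le g_j'.\tag{3}$$

The next statement is a mean-field version of the duality of Khan et al. (2013).

**Proposition 1 (Primal and dual forms).** *The quantity $L(\theta;y)-\frac12\log\det(I+W)$ equals both*

$$\max_m\Big\{y^\top m-\sum_jg_j(m_j)-\tfrac12(m-\mu)^\top\Omega(m-\mu)\Big\}\tag{4}$$

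*and*

$$\min_{a>0}\Big\{\sum_jg_j^*(a_j)+\mu^\top(y-a)+\tfrac12(y-a)^\top\Sigma(y-a)\Big\}.\tag{5}$$

*Proof.* Write $e^{m_j+v_j/2}=\max_a\{a(m_j+v_j/2)-a\log a+a\}$. The resulting problem in $(v_j,a)$ has a saddle point, at which $v_j=1/(a+1/d_j)$. This gives (4).

Next insert $-g_j(m_j)\le g_j^*(a_j)-a_jm_j$ in (4) and maximize the quadratic in $m$. This bounds (4) by (5). Equality holds for $a_j=g_j'(m_j)$, with $m$ the maximizer in (4). ∎

**Proposition 2 (Large-sample limit).** *For a fixed model, the maximizers of $M$ on $\Theta$ form a nonempty compact set. The distance from $\widehat\theta^{\rm ve}$ to this set tends to zero almost surely as $n\to\infty$.*

*Proof.* Taking $a_j=\lambda_j(1+\frac12\operatorname{sign}\mu_j)$ in (5) gives $M(\theta)\le C'-\frac12\sum_j\lambda_j|\mu_j|$, where $C'$ depends on the model. Almost surely, the sample criterion eventually satisfies such a bound with $\frac14$ in place of $\frac12$. Both maximizations are thus confined to a compact set. On this set $L$ is continuous in $\theta$ and bounded in absolute value by a multiple of $1+|y|^2$. The uniform law of large numbers concludes. ∎

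## 3 Comparison with a Diagonal Fit

### 3.1 The reference fit

Fix $d\in[1/K,K]^p$. Let $M_0(d)=\max_\mu M(\mu,D^{-1})$, attained at $\mu^0$. For this parameter, (5) separates over the coordinates. Its solution $a_j^0=a_j^0(Y_j)$ and the residual $r=Y-a^0$ satisfy

$$m_j^0:=(g_j^*)'(a_j^0)=\mu_j^0+d_jr_j,\qquad\mathbb E\,r=0.\tag{6}$$

The second identity is the first-order condition in $\mu$. Let $\Gamma=\operatorname{Cov}(r)$ and $\Phi=\Lambda^{1/2}F$, so that $\Phi^\top\Phi=S$. We realize $Z$ as $\mu^\star+FG+Z_0$, with independent $G\sim\mathcal N_q(0,I)$ and $Z_0\sim\mathcal N_p(0,\Sigma_0)$.

**Lemma 1 (Reference residuals).** *Assume (H1) and (H2).*

*(a) We have $a_j^0(y)=\alpha_j+b_j(y)$, with $\alpha_j=\lambda_j+O(\lambda^2)$. The function $b_j$ vanishes at $0$, has increments in $[0,1]$, and satisfies $b_j(y)\le C\lambda e^{Ky}$. Moreover $\mathbb E\,b_j(Y_j)^u\le C_u\lambda^{u+1}$ for integers $u\ge1$.*

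*(b) $\|\Gamma\|\le C\lambda(1+s_1)$ and $\|\operatorname{off}(\Gamma)\|_F\le C\lambda s_1+o(1)$.*

*(c) If (H3) also holds, then*

$$x:=\Lambda^{-1/2}r=\Phi G+\varepsilon+\zeta .$$

*Here $\zeta$ is centered and $\|\operatorname{Cov}\zeta\|$ is negligible. The vector $\varepsilon$ satisfies $\mathbb E[\varepsilon\mid G,Z_0]=0$ and $\|\operatorname{Cov}\varepsilon-I\|\le C\lambda$. For $z\in\mathbb R^p$ and $u\ge2$,*

$$\mathbb E|z^\top\varepsilon|^u\le C_u|z|^2\Big\{|z|^{u-2}+\big(\|z\|_\infty/\sqrt\lambda\big)^{u-2}\Big\}.\tag{7}$$

The proof is in Appendix A.

Now let $\theta\in\Theta$ have $\Omega_{jj}=1/d_j$. Let $\xi_1,\dots,\xi_p$ be the eigenvalues of $D^{-1/2}AD^{-1/2}=(I+W)^{-1}-I$. By (2), $\xi_i\ge1/K-1$. Define

$$w_i=-\frac{\xi_i}{1+\xi_i},\qquad\beta_i=\frac{\xi_i^2}{1+\xi_i},\qquad\varphi(\xi)=\log(1+\xi)-\frac{\xi}{1+\xi}\ge0.$$

The $w_i$ are the eigenvalues of $W$, and $\xi_i=-w_i+\beta_i$. Since $\operatorname{Tr}W=0$, we have $-\log\det(I+W)=\sum_i\varphi(\xi_i)$.

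Let $\tilde r_i$ be the coordinates of $D^{1/2}r$ in the corresponding orthonormal eigenbasis. Because $W$ has zero diagonal,

$$\Big|\sum_iw_i\,\mathbb E\tilde r_i^2\Big|=\big|\operatorname{Tr}(WD^{1/2}\Gamma D^{1/2})\big|\le K\|W\|_F\|\operatorname{off}(\Gamma)\|_F .\tag{8}$$

Since $\operatorname{Tr}(A\Gamma)=\sum_i\xi_i\mathbb E\tilde r_i^2$, it follows that

$$\operatorname{Tr}(A\Gamma)\le K\|W\|_F\|\operatorname{off}(\Gamma)\|_F+K\|\Gamma\|\sum_i\beta_i.\tag{9}$$

**Proposition 3 (Dual bound).** *Assume (H1) and (H2). Let $\nu$ be any random vector, possibly depending on the latent variables, with $|\nu_j|\le\alpha_j/2$. Then*

$$
\begin{aligned}
2\{M(\theta)-M_0(d)\}\le{}&\ \mathbb E\sum_j\frac{\nu_j^2}{\lambda_j}\Big(1+C\lambda+C\frac{|\nu_j|}{\lambda}\Big)-2(\mu-\mu^0)^\top\mathbb E\nu\\
&+\mathbb E\big[(r-\nu)^\top A(r-\nu)\big]-\sum_i\varphi(\xi_i).
\end{aligned}\tag{10}
$$

*Proof.* Insert $a=a^0+\nu$ in (5), write $\Sigma=D+A$, and subtract the value of the reference fit. By (6), the difference is

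$$
\begin{aligned}
&\sum_j\Big\{g_j^*(a_j^0+\nu_j)-g_j^*(a_j^0)-(g_j^*)'(a_j^0)\nu_j+\tfrac12d_j\nu_j^2\Big\}\\
&\qquad+(\mu-\mu^0)^\top(r-\nu)+\tfrac12(r-\nu)^\top A(r-\nu).
\end{aligned}
$$

By (3) and $a_j^0\ge\alpha_j$, the $j$-th summand is at most $\frac12\nu_j^2\{1/(\alpha_j-|\nu_j|)+C\}$. Use Lemma 1(a), add $\frac12\log\det(I+W)$, and take expectations. ∎

### 3.2 Upper and lower bounds

Call $\xi_i$ *large* if $\xi_i>\xi_0:=1/(\lambda\ell^2)$, and *small* otherwise. Let $k$ be the number of large eigenvalues, which is not assumed bounded. Split $A=A_L+A_S$ according to the large and small eigenvalues, and put

$$\Delta=\sum_{\text{small}}\varphi(\xi_i),\qquad H=\Lambda^{1/2}A_L\Lambda^{1/2},\qquad\tau=\ell^{4/9},\qquad T=(H+\tau I)^{-1}.$$

Let $h_1,\dots,h_k$ be the nonzero eigenvalues of $H$. Since $A_L\preceq\Sigma$, (2) gives

$$c\ell^{-2}\le h_i\le C\ell^K,\qquad H_{jj}\le C\lambda .\tag{11}$$

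For a projector $\Pi=OO^\top$ on $\mathbb R^q$, where $O$ has orthonormal columns, write

$$\Psi=\Phi O,\qquad S_\Pi=\Psi^\top\Psi,\qquad N=O^\top F^\top D^{-1}FO .$$

**Proposition 4 (Upper bound).** *Assume (H1)–(H3). For $\theta\in\Theta$, let $\Pi$ be the projector onto the range of $\Phi^\top H$. Its rank is at most $\min(k,q)$, and*

$$
\begin{aligned}
2\{M(\theta)-M_0(d)\}\le{}&\operatorname{Tr}(\Pi S)+2k-\sum_{\text{large}}\log\xi_i-\tfrac12\Delta\\
&-\operatorname{Tr}(\Psi^\top T\Psi)+\sum_{i\le k}\frac{\tau^2}{h_i+\tau}+o(1+k).
\end{aligned}
$$

**Proposition 5 (Lower bound).** *Assume (H1)–(H3). Let $d\in[1/K,K]^p$, and let $\Pi$ be zero or a projector with $S_\Pi\succeq\frac\ell2I$. There is $\theta'\in\Theta$ with $\Omega'_{jj}=1/d_j$ such that*

$$2\{M(\theta')-M_0(d)\}\ge\mathcal G(\Pi)-o(1),$$

*where $\mathcal G(0)=0$ and otherwise*

$$\mathcal G(\Pi)=\operatorname{Tr}(\Pi S)+\operatorname{rank}\Pi-\log\det N .$$

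The proofs are in Appendices B and C. For such projectors the eigenvalues of $N$ are of exact order $\ell/\lambda$. Hence

$$\mathcal G(\Pi)=\operatorname{Tr}[\Pi(S-t_\lambda I)]+O(1).\tag{12}$$

## 4 Limit of the Variational Estimator

### 4.1 The spectral threshold

Let $\Pi^\star$ be the projector onto the eigenvectors of $S$ with eigenvalue greater than $t_\lambda$.

**Theorem 1 (Hard thresholding).** *Assume (H1)–(H3). For every global maximizer $\bar\theta$ of $M$ on $\Theta$, there is a projector $\Pi$ on $\mathbb R^q$ with the following properties.*

*(i) $\operatorname{Tr}[\Pi(S-t_\lambda I)]\ge\sum_i(s_i-t_\lambda)_+-C$.*

*(ii) $\bar\Sigma=\bar D+A_L+A_S$, where $\bar D=\operatorname{Diag}(1/\bar\Omega_{jj})$, the matrix $A_L\succeq0$ has the same rank as $\Pi$, and*

$$\|A_L-F\Pi F^\top\|=o(\ell/\lambda),\qquad\|A_S\|_F=o(1).$$

*If $\min_i|s_i-t_\lambda|\to\infty$, one may take $\Pi=\Pi^\star$.*

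*Proof.* Apply the notation of Section 3 to $\bar\theta$, with $\Pi$ as in Proposition 4. Let $k'=\operatorname{rank}\Pi$. We use the fact that every projector $\Pi'$ satisfies

$$\operatorname{Tr}[\Pi'(S-\ell I)]\le\sum_i(s_i-\ell)_+ .\tag{13}$$

*Step 1: the number of large eigenvalues.* Proposition 5 with $\Pi^\star$, together with (12), gives

$$2\{M(\bar\theta)-M_0(\bar d)\}\ge\sum_i(s_i-\ell)_+-C\log\ell .$$

In Proposition 4, use $\log\xi_i\ge\ell-2\log\ell$ and $\tau^2/(h_i+\tau)\le\tau$. Comparing the two bounds gives

$$\operatorname{Tr}[\Pi(S-\ell I)]-(k-k')\ell+Ck\tau\ge\sum_i(s_i-\ell)_+-C\log\ell .$$

By (13), $(k-k')(\ell-C\tau)\le Cq\tau+C\log\ell$. Since $\tau=o(\ell)$, this forces $k=k'\le q$.

The projector $\Pi$ thus attains (13) up to $C\tau$. Let $z$ be a unit vector in its range. Applying (13) to $\Pi-zz^\top$ gives $z^\top Sz\ge\ell-C\tau$. Hence $S_\Pi\succeq\frac\ell2I$, and Proposition 5 applies to $\Pi$ itself.

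*Step 2: comparison at precision $o(1)$.* If $k=0$, Propositions 4 and 5 give $\Delta\to0$ and $M(\bar\theta)-M_0(\bar d)\to0$, and we go to Step 4. Otherwise they give

$$\tfrac12\Delta+\operatorname{Tr}(\Psi^\top T\Psi)-\sum_{i\le k}\frac{\tau^2}{h_i+\tau}+\sum_{\text{large}}\log\xi_i-\log\det N-k\le o(1).\tag{14}$$

Let $U$ and $V=\Psi S_\Pi^{-1/2}$ be orthonormal bases of the ranges of $H$ and $\Psi$. The $k$ smallest eigenvalues of $T$ are the $1/(h_i+\tau)$, and $\Psi\Psi^\top\succeq\frac\ell2VV^\top$. Therefore

$$\operatorname{Tr}(\Psi^\top T\Psi)\ge\frac\ell2\sum_{i\le k}\frac1{h_i+\tau}.\tag{15}$$

Since $\tau^2=o(\ell)$, the third term of (14) is $o(1)$ times the second.

Next, computing products of nonzero eigenvalues gives

$$\sum_{\text{large}}\log\xi_i-\log\det N=\sum_{i\le k}\log h_i-\log\det S_\Pi+R,$$

where

$$R=\log\det\big(U^\top(\Lambda\bar D)^{-1}U\big)-\log\det\big(V^\top(\Lambda\bar D)^{-1}V\big).$$

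The matrix $\Lambda\bar D$ has bounded condition number. So $R=O(1)$, and $R\to0$ if $\|UU^\top-VV^\top\|\to0$.

*Step 3: eigenvectors and eigenvalues.* By (11) and (H3), $\sum_i\log h_i-\log\det S_\Pi\ge-C\log\ell$. Then (14) yields $\operatorname{Tr}(\Psi^\top T\Psi)\le C\log\ell$. This has two consequences.

First, $T\succeq(I-UU^\top)/\tau$, so

$$\|(I-UU^\top)V\|_F^2\le C\tau\log\ell/\ell\to0 .$$

The two ranges have the same dimension. Hence $\|UU^\top-VV^\top\|\to0$ and $R\to0$.

Second, (15) gives $h_i+\tau\ge c\ell/\log\ell$. Hence $\tau/h_i\to0$ and $T\succeq(1-o(1))H^+$.

Let $X=\Psi^\top H^+\Psi$, a $k\times k$ matrix. Then

$$\det X=\frac{\det(U^\top V)^2\det S_\Pi}{\prod_ih_i},\qquad\det(U^\top V)^2\to1 .$$

The left side of (14) is therefore at least

$$\tfrac12\Delta+(1-o(1))\operatorname{Tr}X-\log\det X-k-o(1).$$

The function $t-\log t-1$ is nonnegative, vanishes only at $t=1$, and diverges at $0$ and $\infty$. It follows that $\Delta\to0$ and $X\to I$, and that the left side of (14) tends to zero.

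The square matrix $U^\top(H^+)^{1/2}\Psi$ is thus asymptotically orthogonal. This gives $\|H-UU^\top\Psi\Psi^\top UU^\top\|=o(\ell)$. By the convergence of the ranges, $\|H-\Psi\Psi^\top\|=o(\ell)$. Conjugating by $\Lambda^{-1/2}$ gives the bound on $A_L$.

*Step 4: conclusion.* Since $\Delta\to0$, the small eigenvalues satisfy $\sum\xi_i^2\to0$. This proves $\|A_S\|_F\to0$ and completes (ii). Since the upper and lower bounds agree up to $o(1)$, we also have

$$2\{M(\bar\theta)-M_0(\bar d)\}=\mathcal G(\Pi)+o(1).\tag{16}$$

Proposition 5 now gives $\mathcal G(\Pi)\ge\mathcal G(\Pi^\star)-o(1)$, and (i) follows from (12).

Finally, computing in an eigenbasis of $S$ shows that

$$\sum_i(s_i-t_\lambda)_+-\operatorname{Tr}[\Pi(S-t_\lambda I)]\ge\min_i|s_i-t_\lambda|\;\|\Pi-\Pi^\star\|_F^2 .$$

If the minimum diverges, then $\|\Pi-\Pi^\star\|\to0$ and the ranks agree. As $\|F\|^2\le C\ell/\lambda$, we may replace $\Pi$ by $\Pi^\star$. ∎

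**Remark.** The nonzero eigenvalues of $F\Pi F^\top$ are of order $\ell/\lambda$, so (ii) gives vanishing relative error for the retained factors. On the other side, a factor of strength $0.9\,t_\lambda$ produces an eigenvalue of $\Sigma^\star$ of the same order. If it is the strongest factor, all of $\operatorname{off}(\bar\Sigma)$ tends to zero in Frobenius norm. The theorem also shows that the two spectral constraints in (2) are inactive at $\bar\theta$.

### 4.2 Non-uniqueness

Consider one factor $F=\sqrt s\,F^0$, where $\sum_j\lambda_j(F_j^0)^2=1$. Let $s$ range over $[0,2\ell]$, keeping $\Sigma_0$ and the mean counts $\lambda_j$ fixed.

**Theorem 2 (Coexistence of global maximizers).** *Assume that (H1) and (H2) hold at $s=2\ell$. For small enough $\lambda$, there is $s_c$ with $|s_c-t_\lambda|\le C$ at which $M$ has two global maximizers on $\Theta$, satisfying*

$$\|\bar\Sigma^{(0)}\|\le2K\qquad\text{and}\qquad\|\bar\Sigma^{(1)}\|\ge\frac{\ell}{2\kappa\lambda}.$$

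*No choice of maximizer is continuous in $s$ on $[0,2\ell]$.*

*Proof.* Theorem 1 applies to every choice of $s$ along the sequence, hence uniformly in $s$. Here $\Pi\in\{0,1\}$.

If $\Pi=0$, then (i) gives $s\le t_\lambda+C$, and (ii) gives $\|\bar\Sigma\|\le K+o(1)$. If $\Pi=1$, then $s\ge t_\lambda-C$ and $\|\bar\Sigma\|\ge(1-o(1))s/(\kappa\lambda)$. Every maximizer thus satisfies exactly one of the two displayed bounds.

Let $I_0$ and $I_1$ be the sets of $s$ for which some maximizer satisfies the first bound and the second bound, respectively. They cover $[0,2\ell]$, with $0\in I_0$ and $2\ell\in I_1$.

For fixed $\lambda$, the criterion is jointly continuous in $(s,\theta)$. By the proof of Proposition 2, its maximizers stay in a compact set. Hence $I_0$ and $I_1$ are closed, and they meet by connectedness. Any common point lies within $C$ of $t_\lambda$. A continuous choice of maximizer would make $\|\bar\Sigma\|$ cross the gap between the two bounds, which is impossible. ∎

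The solution without factors remains a local maximum long after it stops being a global one.

**Proposition 6 (A local maximum without factors).** *Assume (H1), (H2) and $s_1=o(1/\lambda)$. Then $M$ has a local maximizer on $\Theta$ with $\|\Sigma-D\|_F\to0$.*

*Proof.* Maximize $M$ over $\{\theta\in\Theta:\|W\|\le1/2\}$. On this set, $\beta_i$ and $\varphi(\xi_i)$ are both of exact order $w_i^2$. By Lemma 1(b), $\|\Gamma\|$ and $\|\operatorname{off}(\Gamma)\|_F$ tend to zero.

At the maximizer, $M\ge M_0(d)$. So (10) with $\nu=0$ and (9) give

$$0\le o(1)\|W\|_F-(c-o(1))\|W\|_F^2 .$$

Thus $\|W\|_F\to0$, and the added constraint is inactive. ∎

If (H3) holds and $s_1-t_\lambda\to\infty$, Theorem 1 shows that this local maximum is not global.

### 4.3 Variances and intercepts

It remains to identify $\bar D$ and $\bar\mu$. Let $d_j^\dagger$ be the positive solution of

$$2e^{d}-1-d=e^{\Sigma_{jj}^\star}.$$

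The left side is increasing for $d>0$. Evaluating it at $\Sigma^\star_{jj}/2$ and $\Sigma^\star_{jj}$ shows that $d_j^\dagger$ lies strictly between these values. In particular $d_j^\dagger\in[1/K,K]$. By compactness, $\Sigma^\star_{jj}-d_j^\dagger\ge c$.

**Theorem 3 (Limit of the remaining parameters).** *Assume (H1)–(H3) and $p\lambda^2/\ell\to\infty$. Every global maximizer of $M$ on $\Theta$ satisfies*

$$\frac1p\sum_j\Big\{|\bar d_j-d_j^\dagger|+\big|\bar\mu_j-\mu_j^\star-\tfrac12(\Sigma^\star_{jj}-d_j^\dagger)\big|\Big\}\to0 .$$

*Proof.* Write $M_0(d)=\sum_jM_{0j}(d_j)$. The envelope theorem in (5) gives

$$2M_{0j}'(d_j)=\mathbb E\,r_j^2-\mathbb E\frac{a_j^0}{1+d_ja_j^0}.$$

From (6), $b_j(1)=\lambda_j(e^{d_j}-1)+O(\lambda^2)$. Together with (1) and Lemma 1(a), this gives, up to $O(\lambda^3)$,

$$\operatorname{Cov}(Y_j,b_j)=\lambda_j^2(e^{d_j}-1),\qquad\operatorname{Var}(b_j)=0,\qquad\mathbb E\frac{a_j^0}{1+d_ja_j^0}=\lambda_j-d_j\lambda_j^2 .$$

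Also $\mathbb Er_j^2=\operatorname{Var}(Y_j-b_j)$ and $\operatorname{Var}(Y_j)=\lambda_j+\lambda_j^2(e^{\Sigma^\star_{jj}}-1)$. Hence

$$2M_{0j}'(d_j)=\lambda_j^2\big(e^{\Sigma^\star_{jj}}+1+d_j-2e^{d_j}\big)+O(\lambda^3).$$

The bracket vanishes at $d_j^\dagger$ and has derivative at most $-1$. Integrating gives

$$M_0(d^\dagger)-M_0(\bar d)\ge c\lambda^2|\bar d-d^\dagger|^2-Cp\lambda^3 .$$

By (16), $M_0(d^\dagger)\le M(\bar\theta)\le M_0(\bar d)+C\ell$. Thus $|\bar d-d^\dagger|^2=o(p)$.

For the intercepts, let $\mu^0$ be the reference intercept at $\bar d$. Use (10) with the deterministic vector $\nu_j=\lambda\ell^{-2}\operatorname{sign}(\bar\mu_j-\mu_j^0)$. Theorem 1 gives $\|A\|\le C\ell/\lambda$, $\|W\|_F\le C$ and $\sum_i\beta_i\le C\ell/\lambda$. So (9) yields $\operatorname{Tr}(A\Gamma)\le C\ell^2$. Since $M(\bar\theta)\ge M_0(\bar d)$,

$$\lambda\ell^{-2}\sum_j|\bar\mu_j-\mu_j^0|\le C\ell^2+Cp\lambda\ell^{-3}.$$

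Thus $\sum_j|\bar\mu_j-\mu_j^0|=o(p)$. Finally, (6) at $Y_j=0$ gives $\mu_j^0=\log\lambda_j-\bar d_j/2+O(\lambda)$, while $\mu_j^\star=\log\lambda_j-\Sigma^\star_{jj}/2$. ∎

**Remark.** Consider confidence intervals centered at the estimated intercepts, with lengths that vanish as $n\to\infty$. By Proposition 2 and Theorem 3, the fraction of intercepts that they cover tends to zero when $n\to\infty$ and then $\lambda\to0$. This holds whatever variance estimator is used. We make no such claim for contrasts between groups, where these biases may cancel.

**Remark.** Theorems 1–3 describe the large-sample limit on $\Theta$ in the intercept-only model. They do not cover unconstrained maximization, loadings of order one, or factors whose strength is of larger order than $\ell$.

## References

Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. *Biometrika* 76, 643–653.

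Balke, N., Bonhomme, S. and Lamadon, T. (2026). Indirect variational inference: applications to earnings dynamics. arXiv:2607.15168.

Batardière, B., Chiquet, J. and Mariadassou, M. (2024). Evaluating parameter uncertainty in the Poisson lognormal model with corrected variational estimators. arXiv:2411.08524.

Chiquet, J., Mariadassou, M. and Robin, S. (2018). Variational inference for sparse network reconstruction from count data. arXiv:1806.03120.

Chiquet, J., Mariadassou, M. and Robin, S. (2021). The Poisson-lognormal model as a versatile framework for the joint analysis of species abundances. *Frontiers in Ecology and Evolution* 9.

Ghorbani, B., Javadi, H. and Montanari, A. (2019). An instability in variational inference for topic models. *ICML*. arXiv:1802.00568.

Hall, P., Ormerod, J. T. and Wand, M. P. (2011). Theory of Gaussian variational approximation for a Poisson mixed model. *Statistica Sinica* 21, 369–389.

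Khan, M. E., Aravkin, A., Friedlander, M. and Seeger, M. (2013). Fast dual variational inference for non-conjugate latent Gaussian models. *ICML*.

Margossian, C. C. and Saul, L. K. (2023). The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. arXiv:2302.09163.

Nakajima, S., Sugiyama, M., Babacan, S. D. and Tomioka, R. (2013). Global analytic solution of fully-observed variational Bayesian matrix factorization. *Journal of Machine Learning Research* 14, 1–37.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8, 273–303.

Stoehr, J. and Robin, S. (2024). Composite likelihood inference for the Poisson log-normal model. arXiv:2402.14390.

Turner, R. E. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press.

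Westling, T. and McCormick, T. H. (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. *Journal of Computational and Graphical Statistics* 28, 778–789.

Xiao, F., Tang, J., Fang, H. and Xi, R. (2021). Gene regulatory network in single cells based on the Poisson log-normal model. arXiv:2111.04037.

## Appendix A. Residuals of the Diagonal Fit

We prove Lemma 1. By (H2), $\Sigma^\star_{jj}\in[1/\kappa,\kappa+1]$.

**(a)** Equation (6) reads $(g_j^*)'(a)+d_ja=\mu_j^0+d_jy$, and it defines $a=a_j^0(y)$ for real $y$. By (3),

$$0<a'=\frac{d_j}{(g_j^*)''(a)+d_j}<1,\qquad(\log a)'\le d_j .$$

Put $\alpha_j=a_j^0(0)$. Then $\alpha_j\le\mathbb Ea_j^0=\lambda_j$, and $0\le b_j(y)\le\min(y,\alpha_je^{Ky})$.

Separating $1\le Y_j\le u$ from $Y_j>u$ and using (1), we get

$$\mathbb E\,b_j^u\le C_u\lambda^u\,\mathbb P(Y_j\ge1)+\mathbb E[Y_j^u\mathbf 1_{Y_j>u}]\le C_u\lambda^{u+1}.$$

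The case $u=1$ gives $\alpha_j=\lambda_j-\mathbb Eb_j=\lambda_j+O(\lambda^2)$.

**(b)** Let $\rho_j(z)=\mathbb E[r_j\mid Z_j=z]$. Differentiating the Poisson expectation gives

$$\rho_j'(z)=e^z\big(1-\mathbb E[b_j(Y_j+1)-b_j(Y_j)\mid Z_j=z]\big).$$

The inner expectation lies between $0$ and $\min(1,C\lambda+e^z)$. Consequently

$$c_j:=\mathbb E\rho_j'(Z_j)=\lambda_j+O(\lambda^2),\qquad\mathbb E\rho_j'(Z_j)^2\le C\lambda^2 .$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\rho_j(Z_j)\le C\lambda^2$ and $\|\operatorname{Cov}\rho(Z)\|\le C\lambda^2\|\Sigma^\star\|$.

Write $\rho_j(Z_j)=c_j(Z_j-\mu_j^\star)+\chi_j$. The remainder $\chi_j$ contains only Hermite polynomials of degree at least two. It is therefore uncorrelated with $Z$, and

$$|\operatorname{Cov}(\chi_j,\chi_l)|\le C\lambda^2(\Sigma^\star_{jl})^2 .\tag{17}$$

Given $(G,Z_0)$, the coordinates of $r-\rho(Z)$ are independent and centered. Their conditional variances are at most $e^{Z_j}$, since $r_j$ is a 1-Lipschitz function of $Y_j$. Thus

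$$\|\Gamma\|\le C\lambda+C\lambda^2\|\Sigma^\star\|,\qquad|\Gamma_{jl}|\le C\lambda^2|\Sigma^\star_{jl}|\quad(j\ne l).$$

Part (b) follows from (H2) and $\|FF^\top\|_F\le Cs_1/\lambda$.

**(c)** Set $\varepsilon=\Lambda^{-1/2}(r-\rho(Z))$ and $\zeta=\Lambda^{-1/2}\rho(Z)-\Phi G$. Then

$$\zeta=\operatorname{Diag}(c_j/\lambda_j-1)\,\Phi G+\Lambda^{-1/2}\operatorname{Diag}(c_j)Z_0+\Lambda^{-1/2}\chi .$$

By (H2) and (H3), $\sum_l(\Sigma^\star_{jl})^2\le C+C\lambda^{2/\kappa}\ell/\lambda$. Bounding the norm of $\operatorname{Cov}\chi$ by its row sums in (17), we obtain

$$\|\operatorname{Cov}\zeta\|\le C(\lambda^2\ell+\lambda+\lambda^{2/\kappa}\ell),$$

which is negligible.

The matrix $\operatorname{Cov}\varepsilon$ is diagonal. Its entries are $1+O(\lambda)$, because $\operatorname{Var}(Y_j\mid Z)=e^{Z_j}$ and $\mathbb Eb_j^2\le C\lambda^3$. Also $|r_j|\le Y_j+\alpha_j$, so $\mathbb E|\varepsilon_j|^u\le C_u\lambda^{1-u/2}$ for $u\ge2$.

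Rosenthal's (1970) inequality states that independent centered variables $X_l$ satisfy, for $u\ge2$,

$$\mathbb E\Big|\sum_lX_l\Big|^u\le C_u\Big\{\Big(\sum_l\mathbb EX_l^2\Big)^{u/2}+\sum_l\mathbb E|X_l|^u\Big\}.$$

Apply it conditionally on $(G,Z_0)$ to get

$$\mathbb E|z^\top\varepsilon|^u\le C_u\Big\{\mathbb E\Big(\sum_lz_l^2e^{Z_l}/\lambda_l\Big)^{u/2}+\lambda^{1-u/2}\sum_l|z_l|^u\Big\}.$$

Each $e^{Z_l}/\lambda_l$ has bounded moments of every order. Minkowski's inequality then gives (7). ∎

## Appendix B. Derivation of the Upper Bound

We prove Proposition 4 by choosing $\nu$ in (10). The definition of $\Pi$ gives the rank bound and the identity $H\Phi(I-\Pi)=0$.

**Step 1: the dual vector.** Put

$$Q=HT=I-\tau T,\qquad\eta=\Phi\Pi G,\qquad\nu^\circ=\eta-T\eta+Q\varepsilon .$$

Then $\mathbb E\nu^\circ=0$ and $\mathbb E|\nu^\circ|^2\le C\ell k$. In particular $\nu^\circ=0$ when $k=0$. By (11),

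$$(Q^2)_{jj}\le Q_{jj}\le C\lambda/\tau,\qquad|Q_{jl}|\le C\lambda/\tau,\qquad\operatorname{Tr}Q^2\le k .$$

We claim that, for $u\ge3$,

$$\sum_j\mathbb E|\nu_j^\circ|^u\le C_u\,k\,\lambda^{u/2-1}\,\ell^{1/9-(u-2)/6}.\tag{18}$$

To see this, write $\nu^\circ=(1-1/\tau)\eta+Q\eta/\tau+Q\varepsilon$ and treat the three terms in turn.

- The coordinates of $\eta$ are Gaussian. Their variances are at most $C\lambda^{1+2/\kappa}$ and sum to at most $C\ell$.
- The coordinates of $Q\eta/\tau$ are Gaussian. Their variances are at most $s_1(Q^2)_{jj}/\tau^2\le C\lambda\ell^{-1/3}$ and sum to at most $C\ell/\tau^2=C\ell^{1/9}$.
- Applying (7) to the rows of $Q$ gives $\sum_j\mathbb E|(Q\varepsilon)_j|^u\le C_uk(\lambda/\tau)^{u/2-1}$.

Each term satisfies (18), which proves the claim.

Clip $\nu_j^\circ$ to $[-\sqrt{\lambda_j}/8,\sqrt{\lambda_j}/8]$, subtract the mean, and call the result $\hat\nu_j$. Set $\nu=\Lambda^{1/2}\hat\nu$. Then $\mathbb E\nu=0$ and $|\nu_j|\le\lambda_j/4\le\alpha_j/2$. Furthermore,

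$$\mathbb E\hat\nu_j^2\le\mathbb E(\nu_j^\circ)^2,\qquad\mathbb E|\hat\nu_j|^3\le8\,\mathbb E|\nu_j^\circ|^3 .$$

By (18) with $u=3$, the first term of (10) is at most

$$\mathbb E|\nu^\circ|^2+C\lambda\ell k+Ck\ell^{-1/18}=\mathbb E|\nu^\circ|^2+o(k).\tag{19}$$

The clipping error satisfies

$$\mathbb E|\hat\nu-\nu^\circ|^2\le C_u\lambda^{1-u/2}\sum_j\mathbb E|\nu_j^\circ|^u .$$

By (18) with arbitrary $u$, this is $k$ times a negligible quantity.

**Step 2: the small eigenvalues.** On $[1/K-1,1]$, the function $\varphi(\xi)$ is of exact order $\xi^2$. On $[1,\infty)$, it is at least $c\log(1+\xi)$. Since $\xi/\log(1+\xi)$ is increasing, each small eigenvalue satisfies

$$w_i^2\le C\varphi(\xi_i),\qquad\beta_i\le C(\xi_0/\ell)\,\varphi(\xi_i).$$

In particular $\|W\|_F^2\le C\Delta+k$. With $\|\Gamma\|\le C\lambda\ell$, we also get

$$\sum_{\text{small}}\beta_i\mathbb E\tilde r_i^2\le C\Delta/\ell^2 .$$

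Let $\tilde\nu_i$ be the coordinates of $D^{1/2}\nu$ in the eigenbasis. For a small eigenvalue, the inequality $-2\xi_i\tilde r_i\tilde\nu_i\le\beta_i\tilde r_i^2+(1+\xi_i)\tilde\nu_i^2$ gives

$$\xi_i(\tilde r_i-\tilde\nu_i)^2\le(-w_i+2\beta_i)\tilde r_i^2+3\xi_0\tilde\nu_i^2 .$$

Large eigenvalues have $-w_i>0$, so the sum of the terms $-w_i\tilde r_i^2$ may be extended to all $i$. Using (8), Lemma 1(b) and $\mathbb E|\nu|^2\le C\lambda\ell k$, we obtain

$$
\begin{aligned}
\mathbb E\big[(r-\nu)^\top A_S(r-\nu)\big]&\le o(1)\sqrt{\Delta+k}+C\Delta/\ell^2+Ck/\ell\\
&=o(1+k+\Delta).
\end{aligned}\tag{20}
$$

**Step 3: the large eigenvalues.** Write $|z|_H^2=z^\top Hz$. Then $(r-\nu)^\top A_L(r-\nu)=|x-\hat\nu|_H^2$, and

$$x-\hat\nu=\Phi(I-\Pi)G+(T\eta+\tau T\varepsilon)+(\zeta+\nu^\circ-\hat\nu).$$

The first term is annihilated by $H$. The second has expected squared $H$-norm at most $C\ell k$. For the third, this expectation is $k$ times a negligible quantity, by (11), Lemma 1(c) and Step 1. The Cauchy–Schwarz inequality gives

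$$\mathbb E|x-\hat\nu|_H^2=\mathbb E|T\eta+\tau T\varepsilon|_H^2+o(k).$$

The vectors $\eta$ and $\varepsilon$ are uncorrelated, and $T(I+H)T\preceq T$ because $\tau\ge1$. Therefore

$$
\begin{aligned}
\mathbb E|\nu^\circ|^2+\mathbb E|x-\hat\nu|_H^2
={}&\mathbb E\big[|\eta|^2-2\eta^\top T\eta+\eta^\top T(I+H)T\eta\big]\\
&+(1+O(\lambda))\big\{\operatorname{Tr}Q^2+\tau^2\operatorname{Tr}(THT)\big\}+o(k)\\
\le{}&\operatorname{Tr}(\Pi S)-\operatorname{Tr}(\Psi^\top T\Psi)+k+\sum_{i\le k}\frac{\tau^2}{h_i+\tau}+o(k).
\end{aligned}\tag{21}
$$

Finally,

$$\sum_i\varphi(\xi_i)\ge\Delta+\sum_{\text{large}}\log\xi_i-k .$$

Inserting this bound and (19)–(21) in (10) proves the proposition. ∎

## Appendix C. Derivation of the Lower Bound

We prove Proposition 5. For $\Pi=0$, take the reference fit. Otherwise let $k=\operatorname{rank}\Pi$ and $F_\Pi=FO$.

**Step 1: the parameter.** Put $\Sigma^1=D+F_\Pi F_\Pi^\top$. Its inverse is

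$$\Omega^1=D^{-1}-D^{-1}F_\Pi(I+N)^{-1}F_\Pi^\top D^{-1}.$$

The numbers $\delta_j=1/d_j-\Omega^1_{jj}$ satisfy

$$0\le\delta_j\le C\lambda^{1+2/\kappa}/\ell,\qquad\sum_jd_j\delta_j=\operatorname{Tr}[(I+N)^{-1}N]=k-o(1).$$

Let $\Omega'=\Omega^1+\operatorname{Diag}(\delta)$ and $\theta'=(\mu^0,\Omega')$. Then $\Omega'_{jj}=1/d_j$ and $\frac12D\preceq\Sigma'\preceq\Sigma^1$, which implies $\theta'\in\Theta$.

The eigenvalues of $\Sigma^1\operatorname{Diag}(\delta)$ are nonnegative and at most $C\lambda^{2/\kappa}$. Hence

$$
\begin{aligned}
\log\det(D\Omega')&\ge-\log\det(I+N)+(1-o(1))\sum_j\Sigma^1_{jj}\delta_j\\
&\ge-\log\det N+k-o(1).
\end{aligned}\tag{22}
$$

**Step 2: the variational mean.** Define

$$\gamma^\circ=O^\top G+S_\Pi^{-1}\Psi^\top\varepsilon,\qquad\gamma=\gamma^\circ\mathbf 1_{|\gamma^\circ|\le\ell},\qquad f=F_\Pi\gamma .$$

By (7), $\gamma^\circ$ has bounded moments of every order, so $\mathbb E|\gamma-\gamma^\circ|^2$ is negligible. The bound $\max_j|f_j|\le\lambda^{1/\kappa}\ell$ is negligible as well.

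We evaluate (4) at $m=m^0+f$. This is allowed although $f$ depends on the latent variables, because (4) is a pointwise maximum. Since $m-\mu^0=Dr+F_\Pi\gamma$ and $\Sigma^1=D+F_\Pi F_\Pi^\top$,

$$(m-\mu^0)^\top\Omega^1(m-\mu^0)\le r^\top Dr+|\gamma|^2 .$$

By (3) and $g_j'(m_j^0)=a_j^0$,

$$g_j(m_j^0+f_j)\le g_j(m_j^0)+a_j^0f_j+\tfrac12a_j^0f_j^2e^{|f_j|}.$$

Subtracting the value of the reference fit gives

$$
\begin{aligned}
2\{M(\theta')-M_0(d)\}\ge{}&\ 2\,\mathbb E[r^\top f]-\mathbb E\sum_ja_j^0f_j^2e^{|f_j|}-\mathbb E|\gamma|^2\\
&-\sum_j\delta_j\mathbb E(m_j-\mu_j^0)^2+\log\det(D\Omega').
\end{aligned}\tag{23}
$$

**Step 3: the expectations.** We have $r^\top f=x^\top\Psi\gamma$ and $\mathbb E|\Psi^\top x|^2\le C\ell^2$. Replacing $\gamma$ by $\gamma^\circ$ therefore has a negligible effect, and Lemma 1(c) gives

$$\mathbb E[r^\top f]=\operatorname{Tr}S_\Pi+k+o(1).$$

Next, $\mathbb E|a_j^0-\lambda_j|\le C\lambda^2$ and $\sum_j|F_j|^2\le C\ell/\lambda$. Using $\sum_j\lambda_jf_j^2=\gamma^\top S_\Pi\gamma$, we get

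$$
\begin{aligned}
\mathbb E\sum_ja_j^0f_j^2e^{|f_j|}&\le\exp(\lambda^{1/\kappa}\ell)\big\{\mathbb E[\gamma^{\circ\top}S_\Pi\gamma^\circ]+C\lambda\ell^3\big\}\\
&=\operatorname{Tr}S_\Pi+k+o(1).
\end{aligned}
$$

Finally,

$$\mathbb E|\gamma|^2\le k+C/\ell,\qquad\sum_j\delta_j\mathbb E(m_j-\mu_j^0)^2\le C(\lambda+\lambda^{2/\kappa}\ell^2)=o(1).$$

Inserting these estimates and (22) in (23) yields

$$2\{M(\theta')-M_0(d)\}\ge\operatorname{Tr}S_\Pi+k-\log\det N-o(1)=\mathcal G(\Pi)-o(1).\qquad∎$$
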